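# Bandit Submodular Maximization under Pairwise Conflicts at the Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Online submodular maximization models the repeated choice of a set of items with diminishing returns. Many constraints on this set, including $k$-set packing, are described by a $(k+1)$-claw-free conflict graph. Offline, local search roughly halves the greedy ratio $k+1$ for these constraints. Online algorithms, however, learn from the marginal gains of single items, and it has been open whether an efficient one can improve on the greedy ratio by a constant factor.

We show that the best ratio for efficient online algorithms is $k/4$ up to lower-order terms, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. We first define $K$-deviation schemes, in which the learner competes with modifications that insert up to $K$ items into her own partial solutions. We then construct two schemes. The first has ratio $1+(k+\lceil k/K\rceil)/2$ for all $K\le k$, and the second has ratio $(1/4+O((\log K)^{-1/4}))k$. Both give $n^{O(K)}\sqrt T$ approximate regret over $T$ rounds on $n$ items, against an adaptive adversary. The same rate holds under bandit feedback, with an arbitrarily small loss in the ratio.

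## 1 Introduction

In online submodular maximization, a learner picks a feasible set in each round and earns its value under a monotone submodular function chosen by an adversary (Streeter and Golovin, 2008). The model covers recommendation, advertising and sensor selection. Exact optimization is intractable, so the learner aims for a $1/\alpha$ fraction of the reward of the best fixed set. We call $\alpha$ the *ratio*.

We study constraints given by pairwise conflicts, where no item conflicts with more than $k$ mutually compatible items. Examples are items that each occupy at most $k$ exclusive resources ($k$-set packing) and sensors in the plane that must keep a minimum distance ($k=5$). Offline, the greedy algorithm has ratio $k+1$ (Fisher et al., 1978), and local search achieves $(k+3)/2+\varepsilon$ (Ward, 2012).

Whether offline ratios can be kept online is a recurring question (Roughgarden and Wang, 2018), and there is no general reduction (Hazan and Koren, 2016). The known reductions cover linear objectives (Kakade et al., 2009) and greedy algorithms (Niazadeh et al., 2021). Neither covers Ward's algorithm, whose potential is nonlinear in the objective and whose moves depend on that objective. To our knowledge, no published efficient online algorithm has ratio below $k+1$ for general $k$, even with full feedback.

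We resolve this question using an idea from equilibrium learning. Song, Mei and Bai (2022) compete with modifications that depart from the recommended play at most $K$ times. They split this regret into local terms, each weighted by a *time-selection function* computed from the learner's own recommendation history. Under bandit feedback, they estimate these terms by interlacing the learner's policy with exploratory steps. We treat a random process that builds a feasible set as the recommended play, and insertions of $K$ items as the deviations. Our contributions are the following.

- We define $K$-deviation schemes and construct two of them (Section 3). The *exchange scheme* has ratio $1+(k+\lceil k/K\rceil)/2$. This is $3k/4+O(1)$ at $K=2$ and Ward's $(k+3)/2$ at $K=k$. The *growth scheme* has ratio $(1/4+O((\log K)^{-1/4}))k$.
- Under full feedback, we attain both ratios with $n^{O(K)}\sqrt T$ regret and $\mathrm{poly}(n^K,T)$ time per round. A known hardness result shows that the constant $1/4$ is optimal (Section 4).
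- Under bandit feedback, where the learner sees one value of one feasible set per round, we attain ratio $(1/4+\eta)k$ with $\mathrm{poly}(n)\sqrt T$ regret, for every fixed $\eta>0$ and all large $k$ (Section 5).

### 1.1 Related work

**Online submodular maximization.** The optimal ratio $e/(e-1)$ is attainable for cardinality and assignment constraints (Streeter and Golovin, 2008; Golovin et al., 2009). Under bandit feedback, Nikolaou and Terzi (2026) obtain $\sqrt T$ regret for cardinality constraints, and Wan and Zhang (2026) obtain $T^{2/3}$ regret for one general matroid. The latter work learns single-item exchanges along a random walk and is the closest to our exchange scheme. Bounding approximate regret by a linear regret is standard (Pedramfar and Aggarwal, 2024). Our contribution lies in constructing such bounds from deviations of several items.

**Offline algorithms for claw-free graphs.** Berman (2000) obtained ratio $(k+1)/2+\varepsilon$ for linear objectives by local search on squared weights, and Ward (2012) adapted it to submodular objectives. Our exchange scheme uses Berman's charging argument. Feldman et al. (2011) give ratio $k+\varepsilon$ for submodular objectives, and Cygan (2013) gives $(k+1)/3+\varepsilon$ for unweighted set packing. Hardness at $(1/4-o(1))k$ is due to Lee and Manurangsi (2024) under the Unique Games Conjecture, an assumption removed by Minzer and Zheng (2024). Our growth scheme borrows martingale reweighting from the colouring of triangle-free graphs (Johansson, 1996; Martinsson, 2025). Run on a fixed objective, it also gives an offline algorithm. We claim no priority for that special case.

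**Regret against local deviations.** Time-selection functions go back to Lehrer (2003) and Blum and Mansour (2007). Playing a fixed point of the learned deviation is also classical (Blum and Mansour, 2007). We approximate the fixed point by stopping a chain at a random time, as do Zhang et al. (2024) and Cai et al. (2024). Bowling and Zinkevich (2012) proposed regret against local moves as an online analogue of local optimality.

## 2 Preliminaries

For a vector $x$ and a set $A$, write $x(A)=\sum_{v\in A}x_v$. Running times count arithmetic operations and random draws.

**Submodular functions.** Let $V$ be a set of $n$ items, and write $f(B\mid A)=f(A\cup B)-f(A)$. Let $\mathcal F$ be the class of monotone submodular functions $f:2^V\to[0,1]$ with $f(\emptyset)=0$. Thus $f(v\mid A)\ge f(v\mid B)\ge0$ whenever $A\subseteq B$.

**Conflict graphs.** The learner knows a graph on $V$, with open and closed neighbourhoods $N(\cdot)$ and $N[\cdot]$. The feasible sets $\mathcal I$ are its independent sets. The graph is *$(k+1)$-claw-free*, meaning that $|O\cap N[v]|\le k$ for all $O\in\mathcal I$ and $v\in V$.

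We fix $1\le K\le k\le n$ and set $g=\lceil k/K\rceil$. A *patch* with *centre* $e$ is an independent subset of $N[e]$ of size at most $K$, possibly empty. Let $\mathcal P_e$ be the set of these patches.

**Feedback protocol.** In round $t\le T$, the adversary chooses $f_t\in\mathcal F$ based on the earlier rounds. The learner then draws $S_t\in\mathcal I$ without seeing $f_t$. Under *full feedback* she may afterwards query $f_t$. Under *bandit feedback* she sees only $f_t(S_t)$. Her $\alpha$-regret is
$$
\mathrm{Reg}_\alpha=\mathbb E\Big[\frac1\alpha\max_{O\in\mathcal I}\sum_{t=1}^Tf_t(O)-\sum_{t=1}^Tf_t(S_t)\Big].
$$

## 3 $K$-Deviation Schemes

### 3.1 Definition of a $K$-deviation scheme

A scheme assigns a weight $z_j$ to each deviation $j$ and uses these weights to drive a random process over feasible sets. It also specifies how to measure what each deviation would have gained along that process.

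**Definition 1 ($K$-deviation scheme).** A scheme has a polytope $Z\subseteq[0,1]^d$, with $d\le(n+1)^{K+1}$ and $\mathrm{poly}(d)$ explicit constraints. It has two randomized procedures, which run in time $\mathrm{poly}(d,n,T)$ and never evaluate the objective:

- $\mathrm{Play}(z)$ returns a set in $\mathcal I$.
- $\mathrm{Probe}(z,j)$, for $j\le d$, returns sets $A,B\in\mathcal I$ with $|B\setminus A|\le K$, a weight $\omega\in[0,n^2]$ and an offset $\xi\in[-n^2,n^2]$.

The *counterfactual gain* of deviation $j$ is $c_j(z,f)=\mathbb E[\omega(f(B)-f(A))+\xi]$. The scheme has *ratio* $\alpha\ge1$ if there are $\Lambda\in(0,3n^2]$ and points $z^O\in Z$, one for each $O\in\mathcal I$, such that for all $z\in Z$, $f\in\mathcal F$ and $O\in\mathcal I$,
$$
f(O)-\alpha\,\mathbb Ef(\mathrm{Play}(z))\le\Lambda\,\langle c(z,f),z^O-z\rangle+\frac{4n^2}T.\tag{1}
$$

In both constructions, a probe follows the learner's process to a random step and then applies deviation $j$. The set $A$ comes from the process, $B$ is its modification, and $\omega$ is a time-selection function of the history. Inequality (1) is the regret decomposition. The point $z^O$ depends on neither $z$ nor $f$, so one comparator serves every round.

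### 3.2 Properties and constructions

**The limit of single-item gains.** Online analyses usually start from $f(O)\le f(S)+\sum_{o\in O}f(o\mid S)$. This bound cannot certify a ratio below $k+1$, however $S$ is chosen.

**Proposition 2 (Single-item barrier).** For all $k,M\ge1$, there are a $(k+1)$-claw-free graph and $f\in\mathcal F$ with the following property. For every random $S\in\mathcal I$, some $O\in\mathcal I$ satisfies
$$
\mathbb E\Big[f(S)+\sum_{o\in O}f(o\mid S)\Big]\ge\Big(k+1-\frac kM\Big)\mathbb Ef(S).
$$

**The exchange scheme.** Let $\delta=1/T$. A state is a vector of labels $\lambda\in\{0,\delta,\dots,1\}^V$ whose support $S$ is feasible. A label acts as a guess of an item's marginal value. For an item $o$ with a neighbour in $S$, let $\mathrm{top}(o)$ be its neighbour of largest label, with ties broken in a fixed order. Each deviation specifies jumps and their rates.

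- *Null* makes no jump.
- *Lower* subtracts $\delta$ from all positive labels, at rate $T$.
- *Add*$(o)$ is active if $N[o]\cap S=\emptyset$. It sets $\lambda_o=\delta$, at rate $T$.
- *Swap*$(e,P)$ is defined for nonempty $P\in\mathcal P_e$ with $e\notin P$. It is active if $e\in S$ and $P'=\{o\in P:\mathrm{top}(o)=e\}$ is nonempty. Let $U=S\cap N(P')$. At rate $1/\lambda_e$, it gives $P'$ the label $\lambda_e$ and $U$ the label $0$. For each $u\in U$ with $\lambda_u<1$, it has a further jump that adds $\delta$ to $\lambda_u$, at rate $T\lambda_u/\lambda_e$.

Since $\lambda_u\le\lambda_e$ on $U$, each deviation has at most $n$ jumps, each of rate at most $T$. Let $Z$ be the simplex over deviations.

$\mathrm{Play}(z)$ starts at $\lambda=0$. In each step it draws $j\sim z$ and takes a jump of $j$ with probability equal to its rate divided by $nT$, staying put otherwise. It stops after a number of steps uniform in $\{0,\dots,nT^2-1\}$ and returns the support.

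**Proposition 3 (Exchange scheme).** For every $K\le k$, this process yields a $K$-deviation scheme of ratio $1+(k+\lceil k/K\rceil)/2$.

The labels replace Berman's squared weights through the identity $w^2/2=\max_\lambda(\lambda w-\lambda^2/2)$. This makes the potential affine in the objective and the moves independent of it.

**The growth scheme.** Here $Z$ consists of the vectors $z=(y,(z_e)_{e\in V})$ in which $y\in[0,1]^V$, each $z_e$ is a distribution on $\mathcal P_e$, and
$$
y(N[e])\le k,\qquad \Pr_{P\sim z_e}(o\in P)=y_o/g\qquad\text{for all }e\in V,\ o\in N[e].\tag{2}
$$
For an integer $q$, set
$$
\varepsilon=1/q,\quad \Delta=\varepsilon^4/n,\quad H=nq^5,\quad J=8q^4,\quad \mathcal R=\{\varepsilon^32^{-i}:0\le i<J\}.
$$

> **Algorithm 1: $\mathrm{Play}(z)$ for the growth scheme**
>
> Start with $S=\emptyset$ and $m_v=1/k$ for all $v$. Repeat $H$ times, then return $S$.
>
> 1. Set $x_v=m_vy_v$, $D_v=x(N[v])$ and $a_v=m_v/(D_v+\varepsilon)^2$.
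> 2. Draw a set $Q$ by one of these mutually exclusive alternatives.
>    - For each centre $e$ and scale $r\in\mathcal R$, with probability $\Delta x_er/J$: draw $P\sim z_e$ and put each $o\in P$ into $Q$ independently with probability $ga_o/r$.
>    - For each $o$, with probability $\Delta\varepsilon a_oy_o$: let $Q=\{o\}$.
>    - Otherwise let $Q=\emptyset$.
> 3. Add $Q$ to $S$. Let $\beta_v$ be the probability, in line 2, that $Q$ meets $N[v]$. Set $m'_v=m_v\mathbf 1\{Q\cap N[v]=\emptyset\}/(1-\beta_v)$ if $m_v>0$, and $m'_v=0$ otherwise.
> 4. Let $D'_v=\sum_{u\in N[v]}m'_uy_u$. Set $m_v\leftarrow m'_v\mathbf 1\{D'_v\le q^2\}$.

**Proposition 4 (Growth scheme).** If $q\ge30$ and $\exp(8q^4)\le K\le k$, Algorithm 1 yields a $K$-deviation scheme of ratio $(1+30/q)\,k/4$.

Informally, the constant $4$ arises as follows. An item $v$ is offered insertion at rate about $m_v/D_v$. Given that $v$ survives, reweighting makes $D_v$ grow. A neighbour $o$ contributes to this growth in proportion to the fraction $\rho$ of its neighbourhood that it shares with $v$. Centres inside $N[v]$ fire rarely, so $o$ matters only when its centre lies outside $N[v]$, which has probability $1-\rho$. Since $\rho(1-\rho)\le1/4$, the degree at time $s$ is at most about $\exp(s/4)$. The total offer is therefore about $k^{-1}\int_0^\infty\exp(-s/4)\,ds=4/k$.

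Propositions 2–4 are proved in Appendix B. From now on, $\alpha_K$ is the smallest ratio given by Propositions 3 and 4, and we use the corresponding scheme. For $K\ge2$,
$$
\alpha_K\le\min\Big\{1+\frac{k+\lceil k/K\rceil}2,\ \Big(\frac14+O\big((\log K)^{-1/4}\big)\Big)k\Big\}.
$$

## 4 Maximization from full feedback

**Algorithm description.** Let $c^t=c(z^t,f_t)$. Algorithm 2 minimizes the *$K$-deviation regret*
$$
R_K^T=\max_{z\in Z}\sum_{t=1}^T\langle c^t,z-z^t\rangle.
$$

> **Algorithm 2: $K$-deviation learning with full feedback**
>
> Pick any $z^1\in Z$ and let $G=2n^2\sqrt d$. In round $t$:
>
> 1. Play $S_t=\mathrm{Play}(z^t)$.
> 2. For each $j$, draw $(A,B,\omega,\xi)=\mathrm{Probe}(z^t,j)$ and set $\hat c^t_j=\omega(f_t(B)-f_t(A))+\xi$.
> 3. Let $z^{t+1}$ be the Euclidean projection of $z^t+G^{-1}\sqrt{d/T}\,\hat c^t$ onto $Z$.

**Theoretical guarantee.**

**Theorem 5 (Full feedback).** For every $(k+1)$-claw-free graph and every $K\le k$, Algorithm 2 takes $\mathrm{poly}((n+1)^K,T)$ time per round and satisfies
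$$
\mathrm{Reg}_{\alpha_K}\le12n^4(n+1)^{K+1}\sqrt T+4n^2.
$$

For example, the ratio is $3$ for $3$-set packing and $4$ for separated sensors in the plane, where the greedy ratios are $4$ and $6$. The exponent of $n$ depends on $K$ and not on $k$. The leading constant $1/4$ cannot be improved, even for a fixed linear objective.

**Proposition 6 (Optimality of $1/4$).** Fix $\eta\in(0,1/4)$, $\sigma>0$ and a sufficiently large $k$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm with $\mathrm{poly}(n,T)$ time per round has $\mathrm{Reg}_{(1/4-\eta)k}\le\mathrm{poly}(n)T^{1-\sigma}$ on all $(k+1)$-claw-free graphs.

**Proof overview.** Summing (1) bounds the approximate regret in terms of $R_K^T$, which gradient ascent controls. Proposition 6 follows from Minzer and Zheng (2024) by an online-to-offline conversion. Both proofs are in Appendix C.

## 5 Maximization from bandit feedback

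**Algorithm description.** Both sets returned by a probe are feasible, so the learner can play either one. An exploration round follows her own process up to a random step and then switches to a uniformly chosen deviation. This adapts the interlaced sampling of Song, Mei and Bai (2022). Their sampling episodes are not charged to the regret. Ours are, but they cost only a factor $1-\gamma$ in the reward.

> **Algorithm 3: $K$-deviation learning with bandit feedback**
>
> Given $\gamma\in(0,1)$, run Algorithm 2 with $G=3n^2d/\sqrt\gamma$, replacing lines 1 and 2 as follows.
>
> - With probability $1-\gamma$, play $S_t=\mathrm{Play}(z^t)$ and set $\hat c^t=0$.
> - Otherwise draw $j\le d$ and a sign $s\in\{\pm1\}$ uniformly, and draw $(A,B,\omega,\xi)=\mathrm{Probe}(z^t,j)$. Play $S_t=B$ if $s=1$ and $S_t=A$ if $s=-1$. Set $\hat c^t_j=(d/\gamma)(2s\omega f_t(S_t)+\xi)$, and set all other coordinates to $0$.

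**Theoretical guarantee.**

**Theorem 7 (Bandit feedback).** For every $(k+1)$-claw-free graph and every $K\le k$, Algorithm 3 takes $\mathrm{poly}((n+1)^K,T)$ time per round and satisfies
$$
\mathrm{Reg}_{\alpha_K/(1-\gamma)}\le18n^4(n+1)^{3(K+1)/2}\sqrt{T/\gamma}+4n^2.
$$
In particular, for each $\eta>0$ there is $K_\eta$ such that, for all $k\ge K_\eta$, ratio $(1/4+\eta)k$ is attainable in polynomial time with regret $n^{O(K_\eta)}\sqrt T$.

With Proposition 6, this identifies the optimal ratio as $(1/4\pm o(1))k$ under both kinds of feedback. Choosing $\gamma=T^{-1/3}$ instead gives the exact ratio $\alpha_K$ with regret $n^{O(K)}T^{2/3}$.

**Proof overview.** The estimator has mean $c^t$ and second moment at most $G^2$, so the argument for Theorem 5 applies. See Appendix D.

## 6 Conclusion

Competing with deviations of $K$ items takes online submodular maximization past the greedy ratio. On claw-free graphs it reaches the optimal leading constant, even under bandit feedback.

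Several questions remain. Our analysis of the growth scheme needs a very large $K$, so the exchange scheme is the relevant one for small $k$, where the exact ratio is unknown. The matching hardness is for claw-free graphs, and the subclass of set packings might allow a better constant. Finally, our deviations rely on conflicts being pairwise, and we do not cover intersections of general matroids.

# Appendix

## A Technical tools

**Lemma A.1 (Marginal gains).** Let $f\in\mathcal F$ and $A\subseteq B$.

(a) $f(P\mid A)\ge f(P\mid B)$ and $f(\bigcup_iP_i\mid A)\le\sum_if(P_i\mid A)$.

(b) Order a set $O$, and let $O_{<o}$ be the items before $o$. For $Q\subseteq O$, we have $f(Q\mid A)\ge\sum_{o\in Q}f(o\mid B\cup O_{<o})$. Equality holds if $A=B$ and $Q$ is a prefix.

*Proof.* Add the items one at a time and apply diminishing returns to each. ∎

**Lemma A.2 (Gradient ascent, after Zinkevich, 2003).** Suppose that, given the earlier rounds and $f_t$, the vector $\hat c^t$ has mean $c^t$ and $\mathbb E\|\hat c^t\|_2^2\le G^2$. Then the update in Algorithm 2 gives $\mathbb ER_K^T\le2G\sqrt{dT}$.

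*Proof.* Let $\mu=G^{-1}\sqrt{d/T}$. Projection does not increase the distance to any $z\in Z$. Expanding $\|z^t+\mu\hat c^t-z\|_2^2$ and telescoping gives
$$
\sum_t\langle\hat c^t,z-z^t\rangle\le\frac d{2\mu}+\frac\mu2\sum_t\|\hat c^t\|_2^2\qquad\text{for all }z\in Z.
$$
The right side has mean at most $G\sqrt{dT}$. The errors $c^t-\hat c^t$ are martingale differences. Hence $\sum_t\langle c^t-\hat c^t,z^t\rangle$ has mean zero, and
$$
\mathbb E\max_{z\in Z}\sum_t\langle c^t-\hat c^t,z\rangle\le\sqrt d\;\mathbb E\Big\|\sum_t(c^t-\hat c^t)\Big\|_2\le G\sqrt{dT}.
$$
Adding these bounds proves the lemma. ∎

**Theorem A.3 (Minzer and Zheng, 2024).** For every $\eta>0$ and all sufficiently large $b$, the following is NP-hard under randomized reductions: approximate within a factor $(1-\eta)b/2$ the maximum number of satisfiable constraints in a 2-CSP where each variable occurs in at most $b$ constraints.

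## B Proofs for Section 3

### B.1 Proof of Proposition 2

Take the complete $M$-partite graph with parts of size $k$. Let $f(S)$ be the fraction of parts that $S$ meets. A feasible $S$ meets at most one part, so $f(S)\le1/M$. For a uniformly random part $O$, the mean of $\sum_{o\in O}f(o\mid S)$ is at least $(1-1/M)k/M\ge(k-k/M)f(S)$. Average over $S$ and fix the best part. ∎

### B.2 Proof of Proposition 3

There are at most $2+n(n+1)^K\le(n+1)^{K+1}$ deviations, and every jump keeps the support feasible. Define the level sets, the Lovász extension and the potential by
$$
S_\theta(\lambda)=\{v:\lambda_v>\theta\},\qquad F(\lambda)=\int_0^1f(S_\theta(\lambda))\,d\theta,\qquad\Phi(\lambda)=F(\lambda)-\tfrac12\|\lambda\|_2^2.
$$
The *drift* $\Gamma_j(\lambda)$ is the sum, over the jumps $\lambda\to\lambda'$ of deviation $j$, of the rate times $\Phi(\lambda')-\Phi(\lambda)$.

**Step 1: Probes.** For each jump, the rate times $F(\lambda')-F(\lambda)$ equals $\omega_0\,\mathbb E[f(B)-f(A)]$ with the following choices. In the last row, $\theta$ is uniform on $[0,\lambda_e)$. No higher level set changes, because $\lambda_u\le\lambda_e$ on $U$.

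| Jump | $A$ | $B$ | $\omega_0$ |
|---|---|---|---|
| lower all labels | $S$ | $\emptyset$ | $1$ |
| add $o$ | $S$ | $S\cup\{o\}$ | $1$ |
| raise $\lambda_u$ | $S_{\lambda_u}(\lambda)$ | $A\cup\{u\}$ | $\lambda_u/\lambda_e$ |
| replace $U$ by $P'$ | $S_\theta(\lambda)$ | $S_\theta(\lambda')$ | $1$ |

Let $\xi_0$ be the rate times $(\|\lambda\|_2^2-\|\lambda'\|_2^2)/2$. In each case $|\xi_0|\le n$.

$\mathrm{Probe}(z,j)$ draws $\lambda$ as in $\mathrm{Play}(z)$. It pads the jumps of $j$ to exactly $n$, using dummies with $A=B=\emptyset$ and $\omega_0=\xi_0=0$. It picks one uniformly and returns $(A,B,n\omega_0,n\xi_0)$. This meets Definition 1 and gives $c_j(z,f)=\mathbb E\,\Gamma_j(\lambda)$.

**Step 2: The learner's own drift.** A step from $\lambda$ changes $\Phi$ by $\sum_jz_j\Gamma_j(\lambda)/(nT)$ in expectation. Telescope over $nT^2$ steps, using $\Phi(0)=0$ and $\Phi\le1$. This gives
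$$
\langle c(z,f),z\rangle\le1/T.\tag{3}
$$

**Step 3: The drift of each deviation.** Fix $\lambda$. Direct computation shows that Lower has drift $\lambda(S)-f(S)-\delta|S|/2$, and an active Add$(o)$ has drift $f(o\mid S)-\delta/2$.

For an active Swap$(e,P)$, order $S$ by decreasing label and let $w_u=f(u\mid S_{<u})\le1$. Applying Lemma A.1(b) to each level set gives $F(\lambda'')\ge\langle w,\lambda''\rangle$ for every state $\lambda''$ supported in $S$, with equality at $\lambda$.

Removing $U$ therefore lowers $F$ by at most $\sum_{u\in U}\lambda_uw_u$. Inserting $P'$ then raises $F$ by at least $\lambda_ef(P'\mid S)$, by Lemma A.1(a). So the replacement contributes at least
$$
f(P'\mid S)-\frac{|P'|\lambda_e}2-\sum_{u\in U}\frac{\lambda_u}{\lambda_e}\Big(w_u-\frac{\lambda_u}2\Big).
$$
Raising $\lambda_u$ contributes at least $(\lambda_u/\lambda_e)(w_u-\lambda_u-\delta/2)$. If $\lambda_u=1$, that jump is absent and this quantity is negative, so the bound still holds.

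The terms $w_u$ cancel. Since $\lambda_u\le\lambda_e$, the drift is at least
$$
f(P'\mid S)-\tfrac12\big(|P'|\lambda_e+\lambda(U)\big)-\delta n/2.
$$
Every $o\in P'$ is adjacent to $e$, so $\lambda(U)\le\lambda_e+\sum_{o\in P'}(\lambda(N(o))-\lambda_e)$. Hence
$$
\Gamma_{\mathrm{Swap}(e,P)}(\lambda)\ge f(P'\mid S)-\frac12\Big(\lambda_e+\sum_{o\in P'}\lambda(N(o))\Big)-\frac{\delta n}2.\tag{4}
$$

**Step 4: The comparator.** Fix $O\in\mathcal I$. For each $e$, partition $O\cap N(e)$ into at most $g$ nonempty patches $P$, and give each Swap$(e,P)$ weight $1$. Give Add$(o)$ weight $1$ for each $o\in O$, and give Lower weight $b=(k+g)/2\le n$. The total is at most $\Lambda=3n^2$. Put the remainder on Null and divide by $\Lambda$ to obtain $z^O$.

At any state, the sets inserted by the active Add and Swap deviations of this comparator partition $O\setminus S$. There are thus at most $n$ of them, and their gains $f(\cdot\mid S)$ sum to at least $f(O)-f(S)$.

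Each $e\in S$ is the centre of at most $g$ of them. Claw-freeness gives $\sum_{o\in O}\lambda(N(o))\le k\lambda(S)$. By (4), their total drift is at least
$$
f(O)-f(S)-b\lambda(S)-\delta n^2/2.
$$
Adding $b$ times the drift of Lower cancels $\lambda(S)$. Taking expectations,
$$
\Lambda\langle c(z,f),z^O\rangle\ge f(O)-(1+b)\,\mathbb Ef(\mathrm{Play}(z))-n^2/T.
$$
Together with (3), this is (1) with $\alpha=1+b$. ∎

### B.3 Proof of Proposition 4

Call $v$ *live* if $m_v>0$. In the first two lemmas, probabilities are conditional on the state at the start of a step.

**Lemma B.1 (Invariants).** All probabilities in Algorithm 1 are valid. At every step, $S\in\mathcal I$ and no item of $N[S]$ is live. Every live $v$ satisfies $D_v\le q^2$, $\beta_v\le\varepsilon/n$ and $m_v\le\varepsilon^3$.

*Proof.* We use induction, with the added hypothesis that $m_v\le\exp(2h\varepsilon/n)/k$ after $h$ steps. Initially $D_v\le1$ by (2).

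For $h\le H$, the hypothesis gives $m_v\le\exp(2q^4)/k\le\varepsilon^3$. So $x_v\le1$ and $a_v\le q^2m_v\le1$, and the first two alternatives of line 2 have total probability at most $2n\Delta\le1$. Since $g\le2k/K$,
$$
ga_o/r\le2q^5\,2^{8q^4}\exp(2q^4)/K\le1.
$$

By (2), summing over the scales,
$$
\Pr(\text{the centre is }e\text{ and }o\in Q)=\Delta x_ea_oy_o\qquad\text{for }o\in N[e].\tag{5}
$$
Including the singleton alternative, $\Pr(o\in Q)=\Delta a_oy_o(D_o+\varepsilon)=\Delta x_o/(D_o+\varepsilon)$. For live $v$, it follows that
$$
\beta_v\le\Delta\sum_{o\in N[v]}a_oy_o(D_o+\varepsilon)\le\Delta D_v/\varepsilon\le\Delta q^3=\varepsilon/n.\tag{6}
$$
The bound on $m_v$ propagates because $1/(1-\beta_v)\le\exp(2\beta_v)$.

The set $Q$ is independent and contains only live items, so $S\cup Q\in\mathcal I$. Line 3 sets the multipliers on $N[Q]$ to zero. Line 4 restores the degree bound, since it can only lower degrees. ∎

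Let $\beta_{uv}$ be the probability that $Q$ meets both $N[u]$ and $N[v]$. We allow $u=v$.

**Lemma B.2 (Joint blocking).** Every live $v$ satisfies
$$
\sum_{u\in N[v]}x_u\beta_{uv}\le\Delta\,(1/4+2\varepsilon)\,D_v.
$$

*Proof.* Only live $u$ contribute. If $Q$ meets both neighbourhoods, one of the following three events occurs.

*(i) The centre lies in $N[v]$.* This has probability at most $\Delta D_v\varepsilon^3\le\Delta\varepsilon$. It contributes at most $\Delta\varepsilon D_v$ to the sum.

*(ii) Event (i) fails, and $Q$ contains some $o\in N[u]\cap N[v]$.* Let $C_o=x(N[o]\cap N[v])$. By (5) and the singleton alternative, the probability that $o\in Q$ and (i) fails is $\Delta a_oy_o(D_o+\varepsilon-C_o)$. For fixed $o$, the items $u\in N[v]\cap N[o]$ have total $x$-weight $C_o$. The contribution is therefore at most
$$
\Delta\sum_{o\in N[v]}x_o\,\frac{C_o\,(D_o+\varepsilon-C_o)}{(D_o+\varepsilon)^2}\le\frac{\Delta D_v}4.
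$$

*(iii) $Q$ meets both $N[u]\setminus N[v]$ and $N[v]\setminus N[u]$.* This requires the patch alternative. Define
$$
b_v(P)=g\sum_{o\in P\cap N[v]}a_o,\qquad M=b_u(P)+b_v(P).
$$
Given $e$, $r$ and $P$, the two hits are independent, because they involve disjoint sets of items. Each has probability at most $\min\{1,M/r\}$. The scales form a geometric sequence of ratio $2$, so
$$
\sum_{r\in\mathcal R}r\min\{1,M/r\}^2=\sum_{r\le M}r+\sum_{r>M}\frac{M^2}r\le4M.
$$
By (2) and (6),
$$
\Delta\sum_ex_e\,\mathbb E_{P\sim z_e}b_v(P)=\Delta\sum_{o\in N[v]}a_oy_oD_o\le\Delta q^3,
$$
and the same holds for $u$. So (iii) has probability at most $8\Delta q^3/J=\Delta\varepsilon$ and contributes at most $\Delta\varepsilon D_v$.

Adding the three contributions proves the lemma. ∎

Let a superscript $h$ denote the state after $h$ steps. Define the *total offer* to $v$ by
$$
W_v=\Delta\sum_{h=0}^{H-1}\frac{m_v^h}{D_v^h+\varepsilon}.
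$$

**Lemma B.3 (Offers).** Every $v$, including those with $y_v=0$, satisfies $W_v\le\varepsilon$ and
$$
\mathbb EW_v\ge p:=4(1-14\varepsilon)/k.
$$

*Proof.* The upper bound follows from $H\Delta=q$ and $m_v\le\varepsilon^3$.

For the lower bound, let $u$ and $v$ be live. Conditionally on the state, $\mathbb Em'_v=m_v$ and
$$
\mathbb E[m'_um'_v]=m_um_v\frac{1-\beta_u-\beta_v+\beta_{uv}}{(1-\beta_u)(1-\beta_v)}\le m_um_v\Big(1+\frac{\beta_{uv}}{(1-\varepsilon)^2}\Big).
$$
Multiply by $y_u$, sum over $u\in N[v]$ and apply Lemma B.2. With $\kappa=(1/4+2\varepsilon)/(1-\varepsilon)^2$, this gives
$$
\mathbb E[m'_vD'_v]\le(1+\kappa\Delta)\,m_vD_v.\tag{7}
$$

Let $(\tilde m^h,\tilde D^h)$ equal $(m_v^h,D_v^h)$, with one exception. If line 4 sets a positive $m'_v$ to zero, the pair is frozen from then on at $(m'_v,D'_v)$, where $D'_v>q^2$. Then $\tilde m^h$ is a martingale. Line 4 only lowers degrees, so (7) and $D_v^0\le1$ give
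$$
\mathbb E\tilde m^h=1/k,\qquad\mathbb E[\tilde m^h\tilde D^h]\le\exp(\kappa\Delta h)/k.
$$
Whether or not the pair is frozen,
$$
\frac{m_v^h}{D_v^h+\varepsilon}\ge\tilde m^h\Big(\frac1{\tilde D^h+\varepsilon}-\varepsilon^2\Big).
$$
Apply Jensen's inequality under the probability measure with density $k\tilde m^h$:
$$
k\,\mathbb E\frac{m_v^h}{D_v^h+\varepsilon}\ge\frac1{\exp(\kappa\Delta h)+\varepsilon}-\varepsilon^2\ge\frac{\exp(-\kappa\Delta h)}{1+\varepsilon}-\varepsilon^2.
$$
Summing over $h$ and comparing the sum with an integral,
$$
k\,\mathbb EW_v\ge\frac{1-\exp(-\kappa q)}{\kappa(1+\varepsilon)}-\varepsilon.
$$
Finally, $\exp(-\kappa q)\le\exp(-q/4)\le2\varepsilon$ and $1/\kappa\ge4(1-10\varepsilon)$. The right side is therefore at least $4(1-13\varepsilon)-\varepsilon\ge4(1-14\varepsilon)$. ∎

We now complete the proof of the proposition. The polytope has $n+\sum_e|\mathcal P_e|\le(n+1)^{K+1}$ coordinates. Each $\beta_v$ is an explicit sum over centres, scales, patches and singletons. Since $q\le n$, Algorithm 1 runs within the required time.

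**Probes.** Run Algorithm 1 with $z$ for $h$ steps, where $h$ is uniform in $\{0,\dots,H-1\}$. Set $A=S^h$ and $\xi=0$.

- For the coordinate $(e,P)$, draw $r$ uniformly from $\mathcal R$. Form $B$ by adding each $o\in P$ to $A$ independently with probability $ga_o^h/r$. Set $\omega=qx_e^hr$.
- For the coordinate $y_o$, let $B=A\cup\{o\}$ if $o$ is live, and $B=A$ otherwise. Set $\omega=a_o^h$.

By Lemma B.1, $B\in\mathcal I$ and $\omega\le1$.

Since $H\Delta=q=1/\varepsilon$, these probes have the following meaning. For $z'\in Z$, let $Q^h(z')$ be drawn as in line 2, using the values $x^h$ and $a^h$ of the run with $z$, but with patches drawn from $z'_e$ and singleton probabilities $\Delta\varepsilon a_o^hy'_o$. Given the state, this draw is independent of the rest of the run. Then
$$
\langle c(z,f),z'\rangle=\sum_{h=0}^{H-1}\mathbb E\,f\big(Q^h(z')\mid S^h\big).\tag{8}
$$
For $z'=z$, each draw has the same conditional law as the actual insertion. So the sum telescopes, and $\langle c(z,f),z\rangle=\mathbb Ef(S^H)$.

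**The comparator.** Fix $O\in\mathcal I$ and an order on it. Let $y^O$ be its indicator vector. For each $e$, split $O\cap N[e]$ into exactly $g$ patches, some possibly empty, and let $z_e^O$ pick one uniformly. Then $z^O$ satisfies (2).

We have $Q^h(z^O)\subseteq O$. The computation in (5) shows that each $o\in O$ lies in this set with conditional probability $\Delta a_o^h(D_o^h+\varepsilon)=\Delta m_o^h/(D_o^h+\varepsilon)$. Apply Lemma A.1(b) to (8), with $S^h\subseteq S^H$:
$$
\langle c(z,f),z^O\rangle\ge\mathbb E\sum_{o\in O}W_o\,f(o\mid S^H\cup O_{<o}).
$$
The differences $f(o\mid O_{<o})-f(o\mid S^H\cup O_{<o})$ are nonnegative. Their sum is $f(O)-f(O\mid S^H)\le f(S^H)$. Both bounds of Lemma B.3 now give
$$
\langle c(z,f),z^O\rangle\ge\sum_{o\in O}\mathbb E[W_o]\,f(o\mid O_{<o})-\varepsilon\,\mathbb Ef(S^H)\ge pf(O)-\varepsilon\,\mathbb Ef(S^H).
$$
Subtract $\langle c(z,f),z\rangle$ and divide by $p$. This yields (1) with $\Lambda=1/p\le n$, because for $q\ge30$,
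$$
\frac{1+\varepsilon}p=\frac k4\cdot\frac{1+\varepsilon}{1-14\varepsilon}\le\frac k4\,(1+30\varepsilon).\qquad∎
$$

## C Proofs for Section 4

### C.1 Proof of Theorem 5

Let $v_t$ be the mean of $f_t(\mathrm{Play}(z^t))$ given the earlier rounds and $f_t$. Summing (1) over $t$ and maximizing over $O$ gives
$$
\max_{O\in\mathcal I}\sum_tf_t(O)-\alpha_K\sum_tv_t\le\Lambda R_K^T+4n^2.\tag{9}
$$
Each $\hat c_j^t$ is unbiased and has magnitude at most $2n^2$. Lemma A.2 gives $\mathbb ER_K^T\le4n^2d\sqrt T$. Take expectations in (9) and use $\mathbb Ef_t(S_t)=\mathbb Ev_t$, $\Lambda\le3n^2$ and $\alpha_K\ge1$.

Each round makes $d+1$ calls to the scheme and solves one convex quadratic program of size $\mathrm{poly}(d)$. This gives the running time. ∎

### C.2 Proof of Proposition 6

Take a 2-CSP of degree at most $b=\lceil k/2\rceil$. We use the standard conflict graph, as in Lee and Manurangsi (2024). It has an item for each constraint and each assignment to its two variables that satisfies it. Two items are adjacent if they disagree on a variable. The maximum size $\mathrm{opt}$ of an independent set equals the optimum of the CSP, and we may assume $\mathrm{opt}\ge1$.

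An independent subset of $N[v]$ has at most one item per constraint. Each such constraint shares a variable with the constraint of $v$, so the subset has at most $2b-1\le k$ items. The graph is thus $(k+1)$-claw-free.

Let $\alpha=(1/4-\eta)k$, and run the supposed algorithm with $f_t(S)=|S|/n$. For a large enough $T=\mathrm{poly}(n)$, the set played in a uniformly random round has expected size at least $(1-\eta)\mathrm{opt}/\alpha$. Sizes are at most $n$, so it has size at least $(1-2\eta)\mathrm{opt}/\alpha$ with probability at least $\eta/(\alpha n)$. Polynomially many repetitions then give, with high probability, an approximation factor of
$$
\frac\alpha{1-2\eta}\le(1-2\eta)\frac k4\le(1-2\eta)\frac b2.
$$
By Theorem A.3, this implies $\mathsf{NP}\subseteq\mathsf{BPP}$. ∎

## D Proofs for Section 5

### D.1 Proof of Theorem 7

Condition on the earlier rounds and $f_t$. Coordinate $j$ is explored with probability $\gamma/d$. Averaging $2sf_t(S_t)$ over the sign gives $f_t(B)-f_t(A)$. Hence $\mathbb E\hat c^t=c^t$, and
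$$
\mathbb E\|\hat c^t\|_2^2\le\gamma\,(3n^2d/\gamma)^2=G^2.
$$
Lemma A.2 gives $\mathbb ER_K^T\le6n^2d^{3/2}\sqrt{T/\gamma}$.

Rewards are nonnegative, so $\mathbb Ef_t(S_t)\ge(1-\gamma)\mathbb Ev_t$. Take expectations in (9) and multiply by $(1-\gamma)/\alpha_K\le1$ to obtain the stated bound. The running time is as in Theorem 5.

For the last claim, choose $q\ge30$ and $\gamma>0$ with $(1+30/q)/(1-\gamma)\le1+4\eta$, and take $K=K_\eta=\lceil\exp(8q^4)\rceil$. ∎
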